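# Negotiating on a Published Random Calendar: Approximating the Nash Point When the Pareto Frontier Has Kinks

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who have computed several joint plans must still settle on one. Murray and Gordon have them take turns making offers under a small risk of breakdown, and let a player who accepts leave the table. We ask whether this reaches the Nash bargaining point on the polytopes that finite lists of plans produce. With three or more players it need not: one ally can make the first proposer a dictator. The usual alternative, unanimous consent, is known to fail at kinks.

We give a turn-taking protocol that handles kinks. Offers need unanimous consent, votes are sequential, there is a deadline, and a random calendar of proposers and breakdown risks is published in advance. On any commonly known compact convex set with free disposal and no level faces, all subgame-perfect equilibria reach the same agreement immediately. We find the exact limiting distribution of this agreement. With a small breakdown risk $\epsilon$ and a deadline polynomial in $1/\epsilon$ and the number of players, it is near the Nash point with high probability, uniformly over all such sets. An arbitrarily small mandatory loss of utility extends the guarantee to sets with level faces.

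**Keywords:** multilateral bargaining, Nash bargaining point, subgame-perfect equilibria, Markov chains.

## 1 INTRODUCTION

Murray and Gordon [1] split negotiation in a stochastic game into two phases. In Phase I the players reveal equilibrium policies. In Phase II they bargain over mixtures of these policies, using a multi-player version of Rubinstein's game in which accepting players exit. The agreement is meant to lie near the Nash bargaining point.

The theory behind Phase II was developed for dividing a pie. A list of policies gives a different kind of set: two players may like the same policy, and the frontier has edges and corners. So it is natural to ask what Phase II selects on such a set, and whether taking turns can lead to the Nash point there at all.

The first answer is negative. If the first proposer and one other player share a unique favorite policy, and it gives everyone a positive gain, then every subgame-perfect equilibrium implements it (Theorem 1). The fairness guarantee of [1] therefore fails for three or more players.

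Our main result answers the second question. We remove exit and add a deadline. We also draw the proposers and the breakdown probabilities at random and *announce all of them before the first offer*. Backward induction then becomes a Markov chain. For the right distribution of breakdown probabilities, its stationary density is exactly a power of the Nash product, whatever the shape of the set. On convex sets the chain mixes in polynomially many rounds (Theorem 2). The only other restriction is that the frontier have no level faces, and the utility burning already assumed in [1] removes it at an arbitrarily small cost (Corollary 3).

To our knowledge, this is the first protocol built from offers, votes and an exogenous risk of breakdown whose equilibria all approach the Nash point on general convex sets with three or more players. It needs neither a smooth frontier nor a restriction to stationary strategies.

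## 2 BACKGROUND

### 2.1 BARGAINING SETS

There are $P\ge2$ players, and utilities are measured as excesses over the disagreement policy. As in [1], the players can randomize publicly and each can lower her own utility. The possible agreements are then the nonnegative vectors lying below some mixture of the revealed policies' excess vectors.

More generally, a *bargaining set* is a compact convex set $U\subset\mathbb R^P_+$ that contains a strictly positive vector and allows free disposal: $0\le u\le u'\in U$ implies $u\in U$. All players know $U$. Write $m_p=\max_{u\in U}u_p$, and define the gauge
$$g(u)=\min\{\lambda\ge0: u\in\lambda U\},\qquad u\in\mathbb R^P_+.$$
It is continuous, convex, homogeneous and nondecreasing, and $U=\{g\le1\}$. We call $U$ *strict* if $g$ is strictly increasing in every coordinate. This rules out level faces but allows any kinks.

Every bargaining set is close to a strict one. For $\kappa>0$ let
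$$U_\kappa=\Big\{u\ge0:\ g(u)+\frac\kappa P\sum_p\frac{u_p}{m_p}\le1\Big\}.$$
This set is strict. Since $u_p/m_p\le g(u)$, it satisfies $U/(1+\kappa)\subseteq U_\kappa\subseteq U$.

The *Nash point* $N$ maximizes $\prod_pu_p$ over $U$ [2]. We measure the shortfall of $u\in U$ by
$$G(u)=\sum_p\ln(N_p/u_p).$$
A small shortfall puts every player near her Nash payoff:
$$\sum_p\Big(\sqrt{u_p/N_p}-1\Big)^2\le G(u).\tag{1}$$
Indeed, optimality of $N$ gives $\sum_pu_p/N_p\le P$, and $(\sqrt\rho-1)^2\le\rho-1-\ln\rho$ for every $\rho>0$.

### 2.2 TWO AGAINST ONE

Our running example has three players and two policies, with excess vectors
$$y=(1,1,\alpha),\qquad y'=(\alpha,\alpha,1),\qquad 0\le\alpha<\tfrac12 .$$
Players 1 and 2 prefer the first policy, and player 3 prefers the second. The Nash point is $(1+\alpha)(\frac23,\frac23,\frac13)$. It lies on an edge of $U$.

### 2.3 BARGAINING WITH EXIT

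In Phase II, as described in the text of [1, Sec. 3], player 1 first proposes a point of $U$. If everyone accepts, it is implemented. Otherwise those who accepted leave with their proposed utilities, which later proposals must respect. Then, with probability $\epsilon$, talks end and the remaining players get zero. If talks continue, the next remaining player proposes.

**Theorem 1.** *Suppose a revealed excess vector $y$ is strictly positive, and is the unique favorite among the revealed vectors of both player 1 and some player $j\ne1$. For every $\epsilon\in(0,1)$, every subgame-perfect equilibrium of Phase II gives player 1 exactly $y_1$ and each other player $p$ at most $y_p$. This holds with sequential or simultaneous responses.*

In Two Against One with $\alpha>0$, player 3 gets at most $\alpha$, although her Nash payoff exceeds $\frac13$. The hypothesis survives small changes to the payoffs. The cause is that an ally's exit commits everyone else to her favorite policy.

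### 2.4 RELATED WORK

#### 2.4.1 TAKING TURNS

With two players, alternating offers approach the Nash point [3, 4]. With three or more and unanimous consent, the infinite-horizon game has a continuum of equilibria, as Shaked observed (see [5]).

One response is exit, due to Chae and Yang [6] and Krishna and Serrano [7]. Their arguments are built for dividing a pie, where overpaying one player can only hurt the rest. Theorem 1 shows that free disposal cannot replace this structure.

The other response is to consider only stationary equilibria. These approach the Nash point when the frontier is smooth [8, 9, 10]. Kultti and Vartiainen [10] show that convergence can fail without differentiability; see also [11]. These are the results closest to ours, and Theorem 2 dispenses with both of their restrictions by changing the protocol.

Games of other kinds also support the Nash point. Examples are Nash's smoothed demand game [12] and Howard's mechanism [13], in which players choose the lotteries used to challenge an offer. Our question concerns protocols in which players only propose and vote.

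#### 2.4.2 DEADLINES AND RANDOMNESS

Using a deadline to select an equilibrium goes back to Ståhl [14]; see [15] for finite-horizon limits. Ambrus and Lu [16] let proposals arrive at Poisson times that the players cannot foresee. Ali, Bernheim and Fan [17] study foreseeable proposers in legislatures. Arieli and Babichenko [18] obtain a bargaining solution from backward induction in random game trees.

For a linear pie, our limiting distribution reduces to Sethuraman's stick-breaking construction [19]. Our mixing proof compares the chain with coordinate-wise resampling, whose polynomial mixing on convex bodies was shown in [20, 21]. Free disposal lets us prove the estimate we need directly.

## 3 NEGOTIATION PROTOCOL

The protocol in Fig. 1 replaces Phase II. Its parameters are a risk level $\epsilon$ and a deadline $T$.

```
Publish the calendar
for t ← 1, …, T
    draw a proposer i_t uniformly from the players
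    draw ξ_t uniformly from (0,1), and set δ_t ← ξ_t^ε
end
announce all the pairs (i_t, δ_t)

Negotiate
for t ← 1, …, T
    i_t proposes a point u of U
    the other players vote publicly, one at a time
    if all accept then return u
    with probability 1 − δ_t, return 0
end
return 0
```
*Figure 1: The calendar protocol. All draws are independent. The calendar fixes the chances of breakdown, but does not reveal whether breakdown will occur.*

The variables $-\ln\delta_t$ are exponential with mean $\epsilon$. Equivalently, talks break down at a constant hazard rate, each player's proposal dates form a Poisson process, and everybody is told the dates.

Let $\beta=1/(P\epsilon)$, and let $\mu$ be the probability distribution on $U$ with density proportional to
$$\Big(\prod_pu_p\Big)^{\beta-1}.$$

**Theorem 2.** *Let $U$ be a strict bargaining set, $0<\epsilon\le1/(2P)$, and $0<\eta<1$.*

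*(a) For every calendar, a subgame-perfect equilibrium exists. All subgame-perfect equilibria, including mixed ones, end in round 1 with the same Pareto-optimal agreement $v$.*

*(b) Suppose*
$$T\ge\frac{350P^2}{\epsilon^2}\ln\frac{4P}{\epsilon\eta}.\tag{2}$$
*Then the distribution of $v$ over calendars is within total variation distance $\eta$ of the distribution of $u/g(u)$, where $u\sim\mu$.*

*(c) Under (2), with probability at least $1-2\eta$,*
$$G(v)\le2P\epsilon\,\big(P+\ln(1/\eta)\big).$$

None of these bounds depends on the shape of $U$, the number of policies, or the units of utility. If $U$ has level faces, a proposer can be indifferent about what the others receive. Restricting proposals to $U_\kappa$ breaks these ties, and $\kappa$ can be as small as we like without lengthening the deadline.

**Corollary 3.** *Let $U$ be any bargaining set, with Nash point $N$. Run the protocol on $U_\kappa$, with $\epsilon$, $\eta$ and $T$ as in Theorem 2(b). For each calendar, all subgame-perfect equilibria reach the same agreement $v$, and no point of $U$ gives every player $p$ more than $(1+\kappa)v_p$. With probability at least $1-2\eta$,*
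$$\sum_p\Big(\sqrt{v_p/N_p}-1\Big)^2\le2P\epsilon\,\big(P+\ln(1/\eta)\big)+P\kappa .$$

## 4 COMPUTING THE EQUILIBRIUM

For $c\in U$, let $\Phi_p(c)$ be the point obtained by raising coordinate $p$ as far as $U$ allows. If rejection is worth $c$ to the players, proposer $p$ offers $\Phi_p(c)$ and everyone accepts. This gives the algorithm in Fig. 2. When the bargaining set comes from a list of policies, each step is one linear program.

```
v ← 0
for t ← T, T−1, …, 1
    v ← Φ_{i_t}(δ_t v)
end
return v
```
*Figure 2: Backward induction on a published calendar.*

The algorithm alternates two moves. It goes out to the frontier along a random coordinate axis, and then comes back toward the origin along a ray.

The reason it finds the Nash point is a property of $\mu$. A sample from $\mu$ has the same distribution on the frontier whether we move it there along a random axis or along its ray. The factor $\delta_t$ then restores exactly the right distribution along the ray. This identity uses only integration along lines, so kinks do not affect it. For small $\epsilon$, the distribution $\mu$ concentrates at $N$. The appendix proves these statements and bounds the time needed to approach $\mu$.

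## 5 EXAMPLES

For a linear pie, $g(u)=\sum_pu_p$, and the limiting distribution of $v$ is Dirichlet$(\beta,\dots,\beta)$. The ratio $v_p/N_p$ has mean 1 and variance $(P-1)\epsilon/(1+\epsilon)$. So, for this protocol, the error of order $\sqrt\epsilon$ given by (1) and Theorem 2 cannot be improved.

Next take Two Against One with $\alpha=0$, made strict by using the gauge
$$g(u)=\max(u_1,u_2)+u_3+\kappa(u_1+u_2+u_3).$$
Its Nash point has $N_1=N_2=\frac{2}{3(1+2\kappa)}$ and $N_3=\frac1{3(1+\kappa)}$. Write $g=A+B$, where $B=(1+\kappa)u_3$ and $A$ is a homogeneous function of $(u_1,u_2)$. Under $\mu$, homogeneity gives $(A,B)$ a density proportional to $A^{2\beta-1}B^{\beta-1}$ on $\{A+B\le1\}$. Hence, as $T\to\infty$, the variable $(1+\kappa)v_3$ tends to Beta$(\beta,2\beta)$. Player 3's expected payoff tends to exactly $N_3$.

The same example shows that publication matters. Suppose each proposer is drawn only at the start of her round, and each $\delta_t$ only after a rejection. If rejection is worth $c=(x,x,x)$, then whoever proposes gains the same amount $(1-g(c))/(1+\kappa)$. By Lemma 1 and induction from the deadline, all three players have equal expected payoffs, for every $\epsilon$ and $T$. But for small $\kappa$, the Nash point gives players 1 and 2 nearly twice as much as player 3.

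## 6 CONCLUSION

On the sets that planners produce, exit can hand the whole decision to two allies. A published random calendar with a deadline leads to the Nash point on every convex bargaining set, once ties are broken by an arbitrarily small loss of utility.

We have treated the revealed policies as given, so our results say nothing about incentives in Phase I. We also do not know whether the exponential distribution is the only choice that works for all sets.

## A Proofs

We first solve the two games. We then study the backward-induction chain in the simpler case where it starts from $\mu$. Finally we show that the actual chain, which starts from zero, approaches $\mu$.

### A.1 Definitions

Rescaling utilities does not affect any statement, so assume $m_p=1$ for all $p$. Then $U\subseteq[0,1]^P$ and each unit vector $e_p$ lies in $U$. From A.3 on we assume $\epsilon\le1/(2P)$, so that $\beta\ge2$ and $\epsilon\le\frac14$.

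Note that $\Phi_p(u)$ does not depend on $u_p$, and that $g(\Phi_p(u))=1$. Define a Markov chain on $U$ by
$$X_0=0,\qquad X_n=\delta_n\,\Phi_{i_n}(X_{n-1}),$$
where the pairs $(i_n,\delta_n)$ are drawn as in Fig. 1. Each $\delta_n$ has density $as^{a-1}$ on $(0,1)$, where $a=1/\epsilon=P\beta$. The chain acts on bounded measurable functions by
$$Kh(u)=\frac1P\sum_pf(\Phi_p(u)),\qquad\text{where } f(u)=\int_0^1as^{a-1}h(su)\,ds.\tag{3}$$

We write $\mathbb E_\mu$, $\operatorname{Var}$ and $\|\cdot\|$ for expectation, variance and the $L^2$ norm under $\mu$.

In the coordinates $z_p=\ln u_p$, the strictly positive part of $U$ becomes a set $Z$, on which $\mu$ has density proportional to $e^{\beta\sum_pz_p}$. The set $Z$ is closed under lowering coordinates. It is convex, because geometric means lie below arithmetic means.

We use one outside result, the Brascamp–Lieb inequality [22], in its form for convex domains [23]. Let $V$ be twice continuously differentiable, with positive definite Hessian, on an open convex set. Under the probability density proportional to $e^{-V}$ on that set, every bounded locally Lipschitz $F$ has variance at most $\mathbb E\langle(\nabla^2V)^{-1}\nabla F,\nabla F\rangle$. Taking $V=-(\beta-1)\sum_p\ln u_p$ on the interior of $U$ gives
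$$\operatorname{Var}F\le\frac1{\beta-1}\sum_p\|\partial F/\partial z_p\|^2.\tag{4}$$

### A.2 Equilibria of the two games

**Proof of Theorem 1:** Since $y$ is the unique favorite of players 1 and $j$, any $u\in U$ with $u_1=y_1$ or $u_j=y_j$ satisfies $u\le y$.

Suppose player 1 proposes $y$. Player $j$ gets $y_j$ by accepting and at most $(1-\epsilon)y_j$ by rejecting, whatever the others do. So she accepts, and any later proposal must lie below $y$. Every other responder $p$ therefore gets at most $(1-\epsilon)y_p<y_p$ by rejecting, and accepts too.

Thus player 1 can secure $y_1$, her largest possible payoff. In equilibrium the final vector has $u_1=y_1$ with probability one, and so $u\le y$. □

The calendar protocol can be solved one round at a time.

**Lemma 1** *Let $U$ be strict. Suppose player $i$ proposes, and any rejection yields the expected payoff vector $c$, where $g(c)<1$. Then the round has a subgame-perfect equilibrium, and in every such equilibrium $\Phi_i(c)$ is proposed and accepted with probability one.*

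**Proof:** Let $w=\Phi_i(c)$, so $w_i>c_i$. It is an equilibrium for $i$ to propose $w$ and for each responder $p$ to accept $u$ exactly when $u_p\ge c_p$.

Now take any equilibrium. An offer with $u_p<c_p$ for some responder $p$ cannot pass with positive probability, since $p$ would do better by rejecting it. An offer with $u_p>c_p$ for all responders passes, by backward induction through the votes.

Because $g(c)<1$, some $c'\in U$ exceeds $c$ in every coordinate. The offers $(1-\lambda)w+\lambda c'$ with $0<\lambda\le1$ all pass, so $i$'s equilibrium payoff is at least $w_i$.

Any offer $u$ that can pass has $u_p\ge c_p$ for $p\ne i$, and hence $u_i\le w_i$. If $u_i=w_i$, then $u\ge w$ and $g(u)\le1=g(w)$, so strictness gives $u=w$. Rejection gives $i$ less than $w_i$. Therefore $w$ is agreed with probability one. □

**Lemma 2** *Theorem 2(a) holds, and $v$ has the same distribution as $X_T/g(X_T)$.*

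**Proof:** Apply Lemma 1 backward from round $T$, where rejection yields zero. If round $t+1$ yields $v'$ after every history, then rejection in round $t$ yields $\delta_tv'$, whose gauge is less than 1. This gives the recursion in Fig. 2. Its output has $g(v)=1$, so it is Pareto optimal by strictness.

Reverse the order of the rounds and multiply $v$ by one more independent factor $\delta$. The result is distributed as $X_T$, and dividing by its gauge recovers $v$. □

### A.3 The stationary distribution

**Lemma 3** *The distribution $\mu$ is stationary: $\mathbb E_\mu Kh=\mathbb E_\mu h$.*

**Proof:** It is enough to check continuously differentiable $h$, since these functions determine a measure. Then $f$ in (3) is also continuously differentiable, and integration by parts gives
$$u\cdot\nabla f(u)=\int_0^1as^a\,\frac{d}{ds}h(su)\,ds=a\big(h(u)-f(u)\big).\tag{5}$$

Fix $p$ and all coordinates other than $u_p$. Let $b$ be coordinate $p$ of $\Phi_p(u)$, so that $u_p$ ranges over $[0,b]$. Then
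$$\int_0^b\Big(f+\frac{u_p\,\partial_pf}{\beta}\Big)u_p^{\beta-1}du_p=\frac{b^\beta}{\beta}f(\Phi_p(u))=\int_0^bf(\Phi_p(u))\,u_p^{\beta-1}du_p .$$
The first equality holds because the integrand is the derivative of $u_p^\beta f/\beta$. The second holds because $\Phi_p(u)$ does not depend on $u_p$.

Integrate over the other coordinates with weight $\prod_{q\ne p}u_q^{\beta-1}$, and average over $p$. Since $a=P\beta$,
$$\mathbb E_\mu Kh=\mathbb E_\mu\Big[f+\frac{u\cdot\nabla f}{a}\Big].$$
By (5), the right side is $\mathbb E_\mu h$. □

**Lemma 4** $\mu\big(G>2P\epsilon(P+\ln(1/\eta))\big)\le\eta$.

**Proof:** In logarithmic coordinates $G$ is affine, vanishes at $z^*=\ln N$, and $\mu$ has density proportional to $e^{-\beta G}$. The map $z\mapsto(z+z^*)/2$ sends $Z$ into itself, halves $G$, and has Jacobian $2^{-P}$. So
$$\int_Ze^{-\beta G}dz\ge2^{-P}\int_Ze^{-\beta G/2}dz .$$
This says that $\mathbb E_\mu e^{\beta G/2}\le2^P$. Apply Markov's inequality, using $2/\beta=2P\epsilon$. □

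### A.4 Convergence from the deadline

We first show that a function which hardly depends on any one coordinate is nearly constant.

**Lemma 5** *Let $k,k_1,\dots,k_P$ be bounded measurable functions on $U$, where $k_p$ does not depend on $u_p$. Then*
$$\operatorname{Var}k\le\frac{40P}{\epsilon}\sum_p\|k-k_p\|^2 .$$

**Proof:** Work on $Z$. Put $r_p=k-k_p$ and $R=\sum_p\|r_p\|^2$.

For $s\in[0,\epsilon]^P$ we have $Z-s\subseteq Z$ and $\beta\sum_ps_p\le1$. A change of variables therefore gives $\|r(\cdot-s)\|\le\sqrt e\,\|r\|$ for any $r$. If two such shifts $s,s'$ differ only in coordinate $p$, the terms involving $k_p$ cancel, and
$$\|k(\cdot-s)-k(\cdot-s')\|\le2\sqrt e\,\|r_p\|.\tag{6}$$

Let $\tilde k(z)$ be the average of $k(z-s)$ over $s\in[0,\epsilon]^P$. Moving from $0$ to $s$ one coordinate at a time, (6) and Cauchy–Schwarz give
$$\|k-\tilde k\|\le2\sqrt e\sum_p\|r_p\|\le2\sqrt{ePR}.$$

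The function $\tilde k$ is bounded and Lipschitz. Almost everywhere, $\partial\tilde k/\partial z_p$ equals $1/\epsilon$ times an average of differences $k(z-s)-k(z-s')$, where $s_p=0$, $s'_p=\epsilon$, and the other coordinates agree. By (6), its norm is at most $2\sqrt e\,\|r_p\|/\epsilon$. Now (4) and $\beta-1\ge1/(2P\epsilon)$ give
$$\operatorname{Var}\tilde k\le8ePR/\epsilon .$$

By the triangle inequality for standard deviations,
$$\operatorname{Var}k\le4e\,(\sqrt\epsilon+\sqrt2)^2\,PR/\epsilon.$$
Since $\epsilon\le\frac14$, the constant is less than 40. □

**Lemma 6** *If $h$ is bounded and $\mathbb E_\mu h=0$, then $\|Kh\|\le e^{-\epsilon/(82P^2)}\|h\|$.*

**Proof:** With $f$ as in (3), let $k_p=f\circ\Phi_p$ and $k=Kh=\frac1P\sum_pk_p$. Then
$$\|h\|^2=\mathbb E_\mu K(h^2)\ge\frac1P\sum_p\|k_p\|^2=\|k\|^2+\frac1P\sum_p\|k-k_p\|^2 .$$
The first step is Lemma 3. The second is Jensen's inequality in (3). The third holds because $k$ is the average of the $k_p$.

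Also $\mathbb E_\mu k=0$, and $k_p$ does not depend on $u_p$. Lemma 5 gives
$$\|k\|^2\le\frac{40P^2}{\epsilon}\big(\|h\|^2-\|k\|^2\big).$$
Rearranging, $\|k\|^2\le\big(1-\frac{\epsilon}{41P^2}\big)\|h\|^2$, which implies the claim. □

Lemma 6 helps only once the chain has a bounded density with respect to $\mu$. The next lemma shows that this happens quickly, outside a small exceptional event. Put $\Lambda=\ln\frac{4P}{\epsilon\eta}$ and $n=\lfloor P\Lambda\rfloor$.

**Lemma 7** *There is an event $E$, determined by the first $n$ steps and of probability at least $1-3\eta/4$, such that*
$$\Pr(E,\ X_n\in A)\le e^{4\Lambda/\epsilon}\mu(A)\quad\text{for every measurable }A.$$

**Proof:** Since $n\ge P\ln(4P/\eta)$, every player appears among $i_1,\dots,i_n$ except with probability at most $Pe^{-n/P}\le\eta/4$. Condition on any sequence of proposers in which they all appear. Rename the players so that their last appearances are at steps $n_1<\dots<n_P=n$.

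Write $\tau_t=-\ln\delta_t$. These variables are independent and exponential, with densities at most $1/\epsilon$. The coordinates of $z=\ln X_n$ are
$$z_p=b_p-\sum_{t=n_p}^n\tau_t,$$
where $b_p$ is the logarithm of coordinate $p$ of $\Phi_p(X_{n_p-1})$. The number $b_p$ depends only on the $\tau_t$ with $t<n_p$. It is nondecreasing in $\tau_{n_p-1}$, because increasing that variable shrinks $X_{n_p-1}$.

*An upper bound on the density.* For $p\ge2$ let
$$D_p=z_p-z_{p-1}=b_p-b_{p-1}+\sum_{t=n_{p-1}}^{n_p-1}\tau_t .$$
Fix $\tau_1,\dots,\tau_{n_p-2}$. This fixes $b_{p-1}$ and $D_2,\dots,D_{p-1}$. As a function of $\tau_{n_p-1}$, the variable $D_p$ increases with slope at least 1. So its conditional density is at most $1/\epsilon$.

Likewise, $z_P=b_P-\tau_n$ has density at most $1/\epsilon$ given $\tau_1,\dots,\tau_{n-1}$. The linear map from $z$ to $(D_2,\dots,D_P,z_P)$ has determinant $\pm1$. Hence $z$ has Lebesgue density at most $\epsilon^{-P}$.

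*A lower bound on the coordinates.* If $n_p=1$, then $b_p=0$. Otherwise $X_{n_p-1}=\delta w$, with $w\in U$ and $\delta=\delta_{n_p-1}$. Convexity gives $\delta w+(1-\delta)e_p\in U$, so $b_p\ge\ln(1-\delta)$. Also
$$\Pr(1-\delta<e^{-\Lambda})=1-(1-e^{-\Lambda})^{1/\epsilon}\le\frac{e^{-\Lambda}}{\epsilon}=\frac{\eta}{4P}.$$
So all the $b_p$ are at least $-\Lambda$, except with probability $\eta/4$.

Next, $\mathbb E e^{\tau_t/(2\epsilon)}=2$ and $n\le\Lambda/(2\epsilon)$. Markov's inequality gives
$$\Pr\Big(\sum_{t\le n}\tau_t>2\Lambda\Big)\le2^ne^{-\Lambda/\epsilon}\le e^{-\Lambda}\le\eta/4 .$$
Let $E$ be the event that none of the three exceptions occurs. On $E$, every $z_p\ge-3\Lambda$.

*Comparison with $\mu$.* Since $Z$ lies in the nonpositive orthant, the normalizing constant of $\mu$ is at most $\beta^{-P}$. So the density of $\mu$ is at least $\beta^Pe^{-3\Lambda/\epsilon}$ at points of $Z$ with all $z_p\ge-3\Lambda$. The ratio of the two densities is at most
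$$(\epsilon\beta)^{-P}e^{3\Lambda/\epsilon}=P^Pe^{3\Lambda/\epsilon}\le e^{4\Lambda/\epsilon}.$$
Averaging over the sequences of proposers preserves this bound. □

**Proof of Theorem 2:** Part (a) is Lemma 2.

For a measurable set $A$, let $h=\mathbf 1_A-\mu(A)$, so that $|h|\le1$. By (2), $T-n\ge349P^2\Lambda/\epsilon^2$. The Markov property and Lemmas 7 and 6 give
$$|\Pr(X_T\in A)-\mu(A)|=|\mathbb E\,K^{T-n}h(X_n)|\le\frac{3\eta}4+e^{4\Lambda/\epsilon}\|K^{T-n}h\|\le\frac{3\eta}4+e^{(4-349/82)\Lambda/\epsilon}.$$
The last term is at most $e^{-\Lambda/(4\epsilon)}\le e^{-\Lambda}\le\eta/4$. Thus $X_T$ is within total variation distance $\eta$ of $\mu$, and Lemma 2 gives (b).

Finally, $X_T/g(X_T)\ge X_T$ coordinatewise, so its shortfall is at most $G(X_T)$. Lemma 4 gives (c). □

**Proof of Corollary 3:** Apply Theorem 2 to $U_\kappa$, which contains $U/(1+\kappa)$. If $u\in U$ exceeded $(1+\kappa)v$ in every coordinate, then $u/(1+\kappa)$ would dominate $v$ in $U_\kappa$, contradicting (a).

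Since $N/(1+\kappa)\in U_\kappa$, the shortfall of $v$ in $U$ exceeds its shortfall in $U_\kappa$ by at most $P\ln(1+\kappa)\le P\kappa$. Now apply (c), and then (1) in $U$. □
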